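# A Sharp Threshold for Semantic Chunking on Hidden Random Trees with Weakly Informative Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantic trees of natural texts have been modeled by a random ensemble in which every chunk is divided uniformly into $K$ parts. A reader, however, receives only the tokens. We ask when the tokens say anything about the top of the tree. We give every chunk one of finitely many keypoints, pass keypoints to children through a positive Markov matrix with second eigenvalue $\lambda>0$, and emit tokens from the leaves. For $2\le K\le26$ we prove a transition at $\lambda_K=2\binom{2K}{K}4^{-K}$. Below $\lambda_K$, if single tokens are sufficiently weak evidence about their keypoints, the main keypoint and the coarse chunk boundaries are asymptotically independent of the text, and the information between past and future stays bounded. Above $\lambda_K$, for linearly independent token distributions of any strength, word counts locate the first boundary better than chance, and the average past–future information grows logarithmically with text length. The threshold is strictly larger than the Kesten–Stigum value $K^{-1/2}$, above which the main keypoint can be inferred when the tree is given. The restriction on $K$ is necessary: for $K\ge27$, with keypoints inherited by noisy copying and linearly independent token distributions, top-level boundaries are detectable for all but finitely many $\lambda$.

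## I. Introduction

A long text does not display its own organization. Its division into episodes, and of episodes into events, must be inferred from a string of words. Zhong, Sivan, Can, Katkov and Tsodyks [1] had language models perform this inference recursively. They found that the resulting "semantic trees" resemble a random $K$-ary ensemble with $K$ between 2 and 6, and that the entropy rate of this ensemble is close to that of the texts. Their sequel [2] analyzes the ensemble further and suggests building a model of language on it.

In both papers the ensemble contains no words, so two questions behind this program cannot be posed within it. When is the semantic tree a property of the text, so that a chunker can be finding it rather than inventing it? And how does the tree show up in the predictability of the tokens?

Here we answer both questions for texts in which each chunk carries a keypoint that its children inherit imperfectly. On a *known* tree this is the broadcast model, whose behavior under weak observations is governed by the Kesten–Stigum bound [3, 4]. In chunking the tree is itself the unknown. The likelihood is then a sum over exponentially many parses, and the recursion along the tree that underlies the classical theory is unavailable.

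We show that hiding the tree moves the threshold, and we compute its new location. We then show that the same threshold separates bounded from divergent predictive information. All proofs are in the Supplementary Information (SI).

## II. Texts generated on random trees

Fix $K\ge2$, a finite set of at least two *keypoints*, and a stochastic matrix $M$ on this set with positive entries and stationary law $\pi$. For each keypoint $a$, fix

- an *elaboration rule*: a law on $K$-tuples of keypoints whose marginals all equal $M(a,\cdot)$, with arbitrary dependence between siblings;
- an *emission law* $e_a$ on a finite vocabulary.

A chunk of size $n$ with keypoint $a$ is expanded as follows. If $n=0$ it produces nothing. If $n=1$ it produces one token with law $e_a$. If $n\ge2$ it is divided into consecutive children of sizes $(n_1,\dots,n_K)$, uniform among the $\binom{n+K-1}{K-1}$ weak compositions of $n$. The children receive keypoints from the elaboration rule, independently of their sizes, and are then expanded independently.

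The text $Y=(Y_1,\dots,Y_N)$ is the expansion of a root of size $N$ with keypoint $a_0\sim\pi$. Its tree $T$ follows the resplitting ensemble of [2]. Pruning $T$ wherever a chunk first fails to split gives exactly the ensemble of [1].

The simplest example is *noisy copying*: each child independently keeps its parent's keypoint with probability $\lambda\in(0,1)$, and otherwise draws a new one from $\pi$.

We measure the strength of a single token by the *contrast*
$$\varepsilon=\max_{a,a'}\Delta(e_a,e_{a'}),\qquad \Delta(P,P')=\sum_y\frac{(P(y)-P'(y))^2}{P(y)+P'(y)}. \tag{1}$$
For instance, a token may name its keypoint with probability $\varepsilon/2$ and be a filler word otherwise. These emission laws are linearly independent for every $\varepsilon>0$.

For fixed integers $d$ and $b$, the *outline* of the text lists the keypoints in the first $d$ levels of $T$, together with the rounded position $\lceil by/N\rceil$ of each cut $y$ in these levels. Write $I$ for mutual information. As $N\to\infty$, we call the text

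- **opaque** if $I(\text{outline};Y)\to0$ for all $d$ and $b$;
- **chunkable** if $\liminf I(\text{rounded cuts of the root};Y)>0$ for some $b$.

In an opaque text the output of every chunker, whatever its computing power, is asymptotically independent of the true outline.

## III. Theory of the chunking threshold

Define
$$\varphi(s)=\frac{(s+1)(s+2)\cdots(s+K-1)}{K!},\qquad \Theta=\max\{\operatorname{Re}s:\ s\ne1,\ \varphi(s)\text{ is an eigenvalue of }M\}. \tag{2}$$
An eigenvalue $\varphi(s)$ shifts suitable word counts by about $N^s$, against sampling noise of order $\sqrt N$. Counting should therefore succeed when $\Theta>1/2$. A reader can do much more than count, for example by parsing small chunks first and using them to parse larger ones. Our main theorem says that when tokens are weak and $\Theta<1/2$, no such strategy succeeds.

**Theorem 1 (opaque phase).** *Suppose $\Theta<1/2$. There are $\varepsilon_0,\gamma,C>0$, depending only on $K$ and $M$, such that for contrast $\varepsilon\le\varepsilon_0$ the text is opaque and $I(a_0;Y)\le CN^{-\gamma}$.*

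**Theorem 2 (chunkable phase).** *Suppose that $\varphi(s)=\mu$ has a root with $\operatorname{Re}s>1/2$ for some eigenvalue $\mu\neq1$ of $M$, and that the emission laws are linearly independent. Then the text is chunkable, and the position $n_1$ of the root's first cut satisfies $I(n_1;Y)\ge c\log N$ for some $c>0$ and all large $N$. Moreover $\limsup I(a_0;Y)>0$, and the $\liminf$ is positive if $\mu>0$.*

The equation $\varphi(s)=1$ is the characteristic equation of $K$-ary search trees. Its roots other than $1$ all have real part below $1/2$ when $K\le26$, and one of them has real part above $1/2$ when $K\ge27$ [5, 6]. For $K\le26$ the two theorems therefore cover every $M$ with $\Theta\ne1/2$. Since $|\varphi(s)|\ge\varphi(1/2)$ for $\operatorname{Re}s\ge1/2$, and $\varphi$ increases to $1$ on $[1/2,1]$, we obtain an explicit threshold.

**Corollary.** *Let $K\le26$, and suppose that the largest modulus among the eigenvalues of $M$ other than $1$ is attained by an eigenvalue $\lambda>0$. Put*
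$$\lambda_K=\varphi(1/2)=\frac{2}{4^K}\binom{2K}{K}. \tag{3}$$
*If $\lambda<\lambda_K$, the text is opaque at all sufficiently small contrasts. If $\lambda>\lambda_K$, it is chunkable for all linearly independent emission laws.*

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\lambda_K$ | 0.750 | 0.625 | 0.547 | 0.492 | 0.451 |
| $K^{-1/2}$ | 0.707 | 0.577 | 0.500 | 0.447 | 0.408 |

The proof of Theorem 1 is a renormalization argument. We give the reader a large fixed number of cuts, but not the order in which they were made. The cuts are chosen so that their positions are independent of the hierarchy among them. The pieces between the cuts are shorter texts of the same kind. A typical piece responds to the root only through an average over hidden hierarchies, and we show that the total squared response of the pieces is small when $\Theta<1/2$. Information therefore contracts from one scale to the next.

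## IV. Predictive information

Let $I_m=I(Y_1,\dots,Y_m\,;\,Y_{m+1},\dots,Y_N)$, and let $\bar I_N$ be its average over $1\le m<N$. The quantity $I_m$ is the extra log-loss that an ideal next-token predictor suffers on the rest of the text when the first $m$ tokens are masked [7].

**Theorem 3.** *In every model of Section II, $I_m\le C\log N$. Under the hypotheses of Theorem 1, including $\varepsilon\le\varepsilon_0$, $I_m$ is bounded uniformly in $m$ and $N$. Under the hypotheses of Theorem 2, $\bar I_N\ge c\log N$ for large $N$.*

Thus, for $K\le26$, $\Theta\neq1/2$ and sufficiently weak, linearly independent emissions, a text is chunkable exactly when its predictive information diverges.

The entropy per token does not distinguish the phases. It is arbitrarily small in the filler-word example. Attaching an independent symbol to every token raises it by any amount, and changes none of the informations above.

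## V. Hidden versus observed trees

If $r$ is the limiting fraction of a chunk given to one child, then $1/\lambda_K=K\,\mathbb E\sqrt r<\sqrt K$. So $\lambda_K>K^{-1/2}$, and the next result shows that this gap is caused by hiding the tree.

**Theorem 4.** *(a) If $K|\mu|^2>1$ for some eigenvalue $\mu\ne1$, and the emission laws are linearly independent, then $\liminf I(a_0;Y,T)>0$.*

*(b) Consider noisy copying with $K=2$ and two equally likely keypoints, and let every token equal its keypoint. There is $\eta>0$ such that the text is opaque for $2^{-1/2}<\lambda<2^{-1/2}+\eta$.*

For example, take $K=4$, $1/2<\lambda<35/64$ and weak, linearly independent emissions. A reader who is handed the unlabeled tree can infer the main keypoint better than chance, and a reader who has only the text cannot. Part (b) exhibits the same phenomenon with noiseless tokens.

## VI. Large branching factors

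For $K\ge27$ the eigenvalue $1$ alone forces $\Theta>1/2$. The top of the tree then leaves a trace in the frequencies of adjacent word pairs, even if keypoints are forgotten almost immediately.

**Theorem 5.** *Let $K\ge27$, and consider noisy copying with linearly independent emission laws. The text is chunkable for all but finitely many $\lambda\in(0,1)$.*

## VII. Related work

Reconstruction on a known tree goes back to Kesten and Stigum [3], and the binary symmetric case was settled in [8, 9]. The closest precedent for Theorem 1 is the theorem of Janson and Mossel [4] that the Kesten–Stigum bound is exact under sufficiently noisy observations. We borrow their strategy of contracting a $\chi^2$-type distance near the uninformative fixed point. Their recursion follows the given tree. The partial revelation of cuts and the response estimate that replace it (Lemmas 1 and 3) are the main new steps here.

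Thresholds for color counts and majority vote on growing random trees are known [10–12], and they arise from the same comparison of $N^s$ with $\sqrt N$. The statement about $a_0$ in Theorem 2 is of this familiar kind, and Theorem 4(a) is the standard weighted-majority argument [9]. Those thresholds concern particular statistics. Theorem 1 applies to every function of the ordered text, and both theorems address the tree itself. The uniform-points representation of the ensemble and the polynomial $\varphi$ appear in [2], and the urn description of search trees is classical [6].

Hierarchical models of language have mostly been analyzed on a fixed tree [13–15]. Parley, Cagnetta and Wyart [16] let the tree vary, and locate a crossover in the ambiguity of the root by approximate calculation and simulation. We know of no earlier exact threshold, valid against all estimators, for an unobserved random segmentation hierarchy.

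## Discussion

The tree has the same law in both phases. Agreement between a chunker's size statistics and the ensemble therefore cannot show that its top-level cuts are real. Our results suggest other evidence to look for. Under the hypotheses of Theorem 2, the variance of certain word counts grows faster than linearly with the window length (Lemma 6), and the predictive information diverges.

Sivan et al. [2] noted that for the relevant $K$ the subextensive entropy of the trees is negative, unlike that of language. Once words are attached, the past–future information is nonnegative and can diverge. By Theorem 3, however, it is at most logarithmic, so power-law growth of the kind proposed in Hilberg's hypothesis cannot come from finitely many keypoints on these trees.

Our results have limits. We do not treat $\Theta=1/2$, and $\varepsilon_0$ is not explicit. For strong tokens and $\Theta<1/2$ we have only Theorem 4(b) and a finite-size criterion (Proposition 5). "Chunkable" means better than chance, not exact recovery. Which phase natural texts belong to is an empirical question.

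---

# Supplementary Information

Throughout, $c$ and $C$ are positive constants that do not depend on lengths or positions. The root is at level $0$.

## S1. Preliminaries

### A. Divergences

The divergence $\Delta$ is jointly convex, does not increase under a Markov kernel, and is at most $\sum|P-P'|\le2$. With $H^2=\sum(\sqrt P-\sqrt{P'})^2$, we have $H^2\le\Delta\le2H^2\le2D_{\rm KL}$.

By Cauchy–Schwarz, $|\mathbb E_PX-\mathbb E_{P'}X|^2\le\Delta(P,P')(\mathbb E_P|X|^2+\mathbb E_{P'}|X|^2)$. Apply this to the law of $Y$ given a variable $U$ and to the unconditional law, and average over $U$. For any function $X$ of $Y$ this gives
$$I(U;Y)\ \ge\ \frac{\big(\mathbb E\,|\mathbb E[X|U]-\mathbb EX|\big)^2}{4\,\mathbb E|X|^2}. \tag{S.1}$$

### B. Runs of siblings

Let $\mathcal S$ be the set of words of $1$ to $K-1$ keypoints, and let $q=|\mathcal S|$. For $w\in\mathcal S$ of length $k$, define the law $P^N_w$ as follows: divide $N$ by a uniform weak composition into $k$ parts, and expand the parts as chunks with keypoints $w_1,\dots,w_k$. For $k=1$ this is an ordinary chunk. Put
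$$x(N)=\max_{w,w'}\Delta(P^N_w,P^N_{w'}),\qquad Q^N=\frac1q\sum_wP^N_w .$$
Since $Q^N\ge(P^N_w+P^N_{w'})/q$ for $w\neq w'$, convexity of the square gives
$$D_{\rm KL}(P^N_w\|Q^N)\le\chi^2(P^N_w\|Q^N)\le q\,x(N). \tag{S.2}$$
Each $P^N_w$ is a mixture of products of emission laws, and $H^2$ is subadditive on products. Hence
$$x(N)\le2N\varepsilon. \tag{S.3}$$

### C. Keys and cells

Represent the tokens by $N$ independent uniform points of $[0,1]$. Let further independent uniform points, called *keys*, arrive one at a time. Starting from $[0,1]$, each interval is cut by the first $K-1$ keys that fall inside it, called its *pivots*. Its children then receive keypoints from the elaboration rule. A token is emitted from the first interval in which it is alone.

Pivots and tokens are interleaved uniformly at random, so this construction reproduces our model. For an initial word of length $k\ge2$, the first cut instead uses $k-1$ keys and the prescribed keypoints.

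Stop after $n-1$ keys. Their unordered set $\mathcal D$ divides $[0,1]$ into $n$ *cells*, holding $N_1,\dots,N_n$ tokens. The *search tree* records the intervals created so far and their keypoints, with endpoints described only by their ranks in $\mathcal D$.

An interval that has not yet been cut is a *bucket*. It holds $j\le K-2$ keys and $j+1$ cells. The *type* $\tau_i$ of cell $i$ consists of its bucket's keypoint, the number $j$, and the position of the cell in the bucket.

We also assign to each cell a word $Z_i\in\mathcal S$. If $j=0$, it is the bucket's keypoint. If $j\ge1$, draw the bucket's remaining pivots and the keypoints of its children, and let $Z_i$ list the keypoints of the children inside cell $i$.

**Lemma 1.** *Let $n\ge K$.*

1. *The search tree is independent of $(\mathcal D,N_1,\dots,N_n)$, whose law does not depend on the initial word.*
2. *Given $\mathcal D$ and the $N_i$, the law of $Z_i$ is obtained from that of $\tau_i$ by a kernel that does not depend on the initial word.*
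3. *Given the search tree, $\mathcal D$, and all $N_i$ and $Z_i$, if every $N_i\ge1$ then the texts in the cells are independent with laws $P^{N_i}_{Z_i}$.*

*Proof.* The search tree depends only on the arrival order of the keys and on the keypoint draws, which gives (1). The type and $\mathcal D$ determine the bucket's interval and keypoint, and its remaining pivots are uniform in that interval. This gives (2).

For (3), an interval containing two cells contains two tokens, so no token is emitted above the chunks listed in the $Z_i$. Under the conditioning, the tokens and the $|Z_i|-1$ pivots inside each cell are independent uniform points, and the listed chunks are expanded with fresh randomness. ∎

For $N\ge2$ the same reasoning applies to the first key alone, even if it leaves one side empty. The number of tokens to its left is uniform on $\{0,\dots,N\}$. Repeating until neither side is empty gives the following.

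**Binary form.** For $N\ge2$, a sample of $P^N_w$ can be drawn by choosing $j$ uniformly in $\{1,\dots,N-1\}$, choosing $(w',w'')\in\mathcal S^2$ from a law depending on $(w,N,j)$, and concatenating independent samples of $P^j_{w'}$ and $P^{N-j}_{w''}$.

### D. Windows

The next lemma applies both to $T$, whose atoms are tokens, and to the search tree, whose atoms are cells. In either tree, the interior boundaries cut when a node splits form an exchangeable random set of at most $K-1$ elements.

To *descend toward* a boundary $y$ is to follow the nodes that have $y$ in their interior. Let $l$ be the number of atoms of the current node to the left of $y$, and set $l=0$ when $y$ is cut.

**Lemma 2.** *(i) If $l\ge D\ge j$ initially, the first value of $l$ below $D$ is less than $j$ with probability at most $Kj/D$.*

*(ii) Let $\theta>0$, and let $J$ be an interval of $L$ atoms. The sizes $n_u$ of the maximal nodes contained in $J$ satisfy $\|\sum_un_u^\theta\|_4\le CL^\theta$.*

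*Proof.* (i) Suppose each boundary is cut with probability $p$ at a given step. Then $l$ drops below $j$ with probability at most $jp$, and below $D$ with probability at least $Dp/K$.

(ii) We may assume that $J$ is not the whole tree. The parent of a maximal node then has an endpoint of $J$ in its interior, and by symmetry we consider the right endpoint $y$.

A step of the descent toward $y$ produces maximal nodes only if it lowers $l$ to a value below $L$. It then produces at most $K$ of them, each of size at most $\min(l,L)$, where $l$ is the value before the step. The total contribution is therefore at most $K(L^\theta+\sum_kl_k^\theta)$, where $l_1>l_2>\cdots$ are the values below $L$ that $l$ takes.

By exchangeability, the law of $l_{k+1}$ on $\{0,\dots,l_k-1\}$ has nonincreasing weights. Hence $\mathbb El_{k+1}^{4\theta}\le\mathbb El_k^{4\theta}/(1+4\theta)$, and Minkowski's inequality finishes the proof. ∎

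## S2. Response of a hidden hierarchy

Let $\delta_{n,i}$ be the largest $\Delta$-distance between the laws of $\tau_i$ under two initial words, in a search tree with $n$ cells. It depends only on $n$, $i$, $K$ and $M$.

**Lemma 3.** *If $\Theta<1/2$, then $\sum_{i=1}^n\delta_{n,i}\to0$ as $n\to\infty$.*

*Proof.* Fix $\theta$ with $\max(\Theta,0)<\theta<1/2$, and put $\beta=1-\theta$. Until Step 5, the initial word is a single keypoint.

*Step 1: sums over windows.* Let $y_n(a,j)$ be the expected number of buckets with keypoint $a$ and $j$ keys. The rank of the next key is uniform, so $y_{n+1}=y_n(\mathrm{Id}+A/n)$, where
$$(Ah)(a,j)=(j+1)\,[h(a,j+1)-h(a,j)],\qquad h(\cdot,K-1):=KMh(\cdot,0).$$
If $Ah=sh$, then $h(\cdot,j+1)=\frac{s+j+1}{j+1}h(\cdot,j)$, and therefore $Mh(\cdot,0)=\varphi(s)h(\cdot,0)$. So every eigenvalue of $A$ other than $1$ has real part at most $\Theta$.

The matrix $A$ is irreducible with nonnegative off-diagonal entries, and $h=j+1$ is a positive eigenvector with eigenvalue $1$. By Perron–Frobenius, this eigenvalue is simple and has a positive left eigenvector $\rho$. On the complementary invariant subspace, $\|\mathrm{Id}+A/n\|\le1+\theta/n$ for large $n$ in a suitable norm. With $\rho$ normalized appropriately, it follows that $y_n=n\rho+O(n^\theta)$.

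Fix a type $\tau$, and let $\rho_\tau>0$ be the entry of $\rho$ for its bucket. For root keypoint $a$ and a marked cell with $l$ keys to its left and $r$ to its right, put
$$F(a,l,r)=\Pr(\text{the marked cell has type }\tau)-\rho_\tau .$$
The sum of $F$ over all cells of a tree with $n$ cells is $O(n^\theta)$. A window of $k$ cells consists of its maximal nodes, which are fresh search trees, and at most $2K$ other cells. By Lemma 2(ii),
$$\Big|\sum_{t=0}^{k-1}F(a,l+t,r-t)\Big|\le Ck^\theta. \tag{S.4}$$

*Step 2: adding one key.* Let
$$\omega(l,r)=(l+1)^{-\beta}+(r+1)^{-\beta},\qquad G_n=\max_{a,\ l+r\le n}\frac{|F(a,l,r)|}{\omega(l,r)} .$$
Suppose a node $(l,r)$ is cut at no more than $K-1$ uniformly chosen keys, and let $(l',r')$ be the child containing the marked cell. Each value $l'<l$ has probability at most $K/l$, and likewise for $r'$. Hence
$$\mathbb E\,\omega(l',r')\le C\omega(l,r). \tag{S.5}$$

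We claim that for $l\ge K$ and $l+1+r\le n$,
$$|F(a,l+1,r)-F(a,l,r)|\le\frac{C\,G_n\,\omega(l,r)}{l+1}. \tag{S.6}$$
Build both trees from the same arrival order, the larger one having an extra leftmost key, and follow the marked cell downward. While all pivots lie to the right of the cell, the two descents pass through nodes $(l+1,j)$ and $(l,j)$, to which we give equal keypoints. Consider the first step at which the larger tree has a pivot on the left. If the extra key is not a pivot, the two descents enter the same node and their contributions cancel. Otherwise we say that the coupling fails at $j$.

A node $(l+1,j)$ with $j<r$ is reached only if the key at its right end arrives before its $l+j+1$ keys. This has probability $1/(l+j+2)$. At any node $(l+1,j)$, the conditional probability of failure is $(K-1)/(l+j+1)$. Given failure, the other pivots of the larger tree are uniform among the common keys, as are the pivots of the smaller tree, and the children in each tree are fresh search trees. By (S.5), the left side of (S.6) is at most
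$$CG_n\Big[\frac{\omega(l,r)}{l+r+1}+\sum_{j\ge0}\frac{\omega(l,j)}{(l+j+1)^2}\Big].$$
The sum is $O((l+1)^{-1-\beta})$ because $\beta<1$. This proves (S.6), and the same bound holds with left and right exchanged.

*Step 3: a pointwise bound.* Let $l+r\le n$, $m=\min(l,r)$ and $k=\lceil\kappa m\rceil$, with $0<\kappa\le1/4$ to be chosen. For $m\ge m_0(\kappa)$, (S.6) and its mirror image show that consecutive terms of (S.4) differ by at most $CG_nm^{-1-\beta}$. Dividing (S.4) by $k$ gives
$$|F(a,l,r)|\le\big(C\kappa^{-\beta}+C_1\kappa\,G_n\big)\,\omega(l,r),$$
where $C_1$ does not depend on $\kappa$. Choose $\kappa$ with $C_1\kappa\le1/2$. For $m<m_0$ we have $|F|\le1\le C\omega$. Thus $G_n\le C+G_n/2$, and since $G_n$ is finite,
$$|F(a,l,r)|\le C\omega(l,r)\quad\text{for all }a,l,r. \tag{S.7}$$

*Step 4: cells near an end.* Fix $l$. Let $\operatorname{osc}(m)$ be the supremum of $|F(a,l,r)-F(a',l,r')|$ over trees with at least $m$ keys. For $m\ge\max(4K,l^2)$, follow leftmost children until the number of keys first falls below $m$.

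A node with $k\ge m$ keys has a leftmost child with $j$ keys with probability proportional to $\binom{k-1-j}{K-2}$. This weight is nonincreasing in $j$, and for $j\le m/2$ it is at least $3^{-K}$ times its value at $0$. So the final size takes each value with probability at most $C/m$, and each value in $[0,m/2]$ with probability at least $c/m$.

Since $M$ is positive, two such descents can be coupled to end with equal sizes and keypoints with probability at least $c$. Except with probability $C/\sqrt m$, both end with at least $\sqrt m$ keys, and hence still contain the marked cell. Therefore
$$\operatorname{osc}(m)\le(1-c)\operatorname{osc}(\sqrt m)+C/\sqrt m .$$
As $\operatorname{osc}$ is nonincreasing, it tends to $0$.

*Step 5: summation.* For a longer initial word, condition on the first cut. Then (S.7) persists by (S.5). The conclusion of Step 4 persists because the size of the first part tends to infinity in probability.

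Put $m=\min(i-1,n-i)$. For large $m$, (S.7) shows that each type has probability at least $\rho_\tau/2$. Hence $\delta_{n,i}\le C(m+1)^{-2\beta}$ for all $n$ and $i$, and this bound is summable because $2\beta>1$. For each fixed $m$, Step 4 and its mirror image give $\delta_{n,i}\to0$. Dominated convergence completes the proof. ∎

## S3. Renormalization of information

### A. Weak channels with dependent inputs

The words $Z_i$ are strongly dependent. The next lemma shows that, to first order, only their marginals matter.

**Lemma 4.** *For $i\le n$, let $(P^i_z)_{z\in\mathcal S}$ be laws at pairwise $\Delta$-distance at most $x_i$, and put $X=\sum_i x_i$. For a law $\alpha$ on $\mathcal S^n$ with marginals $\alpha_i$, let $P_\alpha=\sum_z\alpha(z)\bigotimes_iP^i_{z_i}$. Then*
$$\Delta(P_\alpha,P_{\alpha'})\le C_0\sum_i\Delta(\alpha_i,\alpha'_i)\,x_i+C_nX^2,$$
*where $C_0$ depends only on $q$, and $C_n$ only on $q$ and $n$.*

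*Proof.* Let $Q^i=q^{-1}\sum_zP^i_z$ and $g^i_z=P^i_z/Q^i\in[0,q]$. Write $\langle\cdot\rangle$ for integration against $\bigotimes_iQ^i$. As in (S.2), the function $h_i=\max_z|g^i_z-1|$ satisfies $\langle h_i^2\rangle\le q^2x_i$. Put
$$\Lambda=\sum_z\alpha(z)\prod_ig^i_{z_i},\qquad \Lambda_i=\sum_z\alpha_i(z)g^i_z,$$
and define $\Lambda',\Lambda_i'$ from $\alpha'$ in the same way. We must bound $\langle\Phi\rangle$, where $\Phi=(\Lambda-\Lambda')^2/(\Lambda+\Lambda')$. Define $\Phi_i$ likewise from $\Lambda_i$ and $\Lambda'_i$.

First consider one coordinate. Let $\nu=(\alpha_i+\alpha_i')/2$ and $\bar g=(\Lambda_i+\Lambda_i')/2$. Cauchy–Schwarz gives
$$(\Lambda_i-\Lambda'_i)^2\le2\Delta(\alpha_i,\alpha'_i)\sum_z\nu_z(g^i_z-\bar g)^2=2\Delta(\alpha_i,\alpha'_i)\sum_{z<z'}\nu_z\nu_{z'}(g^i_z-g^i_{z'})^2 .$$
Since $\bar g\ge\nu_z\nu_{z'}(g^i_z+g^i_{z'})$, dividing by $2\bar g$ and integrating yields
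$$\langle\Phi_i\rangle\le q^2\Delta(\alpha_i,\alpha'_i)\,x_i. \tag{S.8}$$

Call coordinate $i$ *loud* if $h_i>1/(2n)$. Under $\bigotimes_i Q^i$ these events are independent, with probabilities at most $4n^2q^2x_i$. We split $\langle\Phi\rangle$ into three parts.

*At least two loud coordinates.* This has probability at most $C_nX^2$, and $\Phi\le2q^n$.

*No loud coordinate.* Here $\Lambda,\Lambda'\ge1/2$, so $\Phi\le(\Lambda-\Lambda')^2$. Expand $\prod_i(1+(g^i_{z_i}-1))$. Terms indexed by different sets of coordinates are orthogonal, so
$$\langle(\Lambda-\Lambda')^2\rangle\le\sum_i\langle(\Lambda_i-\Lambda_i')^2\rangle+4\sum_{|E|\ge2}\prod_{i\in E}\langle h_i^2\rangle\le2q\sum_i\langle\Phi_i\rangle+C_nX^2 .$$

*Only coordinate $i$ is loud.* Put $t=2\sum_{j\ne i}h_j\le1$. Every product $\prod_{j\ne i}g^j_{z_j}$ lies in $[1-t,1+t]$. Hence $|\sqrt\Lambda-\sqrt{\Lambda_i}|\le\sqrt q\,t$, and likewise for $\Lambda'$. It follows that
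$$\Phi\le2(\sqrt\Lambda-\sqrt{\Lambda'})^2\le6\Phi_i+12qt^2 .$$
As $t$ is independent of coordinate $i$, this part contributes at most $6\langle\Phi_i\rangle+C_nX^2$.

Adding the three parts and using (S.8) proves the lemma. ∎

### B. Contraction across scales

**Proposition 5.** *Suppose $n\ge K$ satisfies $C_0\sum_i\delta_{n,i}<1/8$. There are $\delta,\gamma>0$ and $B>1$, depending only on $n$ and $q$, with the following property, whatever the emission laws. If $x(j)\le\delta$ for all $L\le j\le BL$, for some integer $L\ge1$, then $x(N)\le\delta(BL/N)^\gamma$ for all $N>BL$.*

*Proof.* The counts $(N_i)$ form a uniform weak composition of $N$, so $\Pr(N_i=j)\le n/N$ for every $j$. The event $E$ that all $N_i\ge L$ thus fails with probability at most $n^2L/N$. Also $\mathbb E[(N/N_i)^{1/2};E]\le2n$. By Jensen's inequality, we can fix $\gamma=\gamma(n)\le1/2$ such that $\mathbb E[(N/N_i)^\gamma;E]\le2$.

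Condition on $\mathcal D$ and the counts. Convexity of $\Delta$ and Lemmas 1 and 4 give
$$x(N)\le\mathbb E\Big[C_0\sum_i\delta_{n,i}\,x(N_i)+C_n\Big(\sum_ix(N_i)\Big)^2;\ E\Big]+\frac{2n^2L}{N}. \tag{S.9}$$
Choose $\delta\le1$ with $C_nn^2\delta\le1/8$, and set $B=4n^2/\delta$. We show by induction that $x(j)\le\delta\min\{1,(BL/j)^\gamma\}$ for all $j\ge L$.

Let $N>BL$, and put $u=\delta(BL/N)^\gamma$. On $E$ we have $L\le N_i<N$, so $\sum_ix(N_i)\le n\delta$, and $\mathbb E[x(N_i);E]\le2u$. The three terms of (S.9) are therefore at most $u/4$, $u/4$ and $u/2$. ∎

### C. Proof of Theorem 1

Lemma 3 supplies $n$. By (S.3), Proposition 5 applies with $L=1$ once $\varepsilon\le\varepsilon_0:=\delta/(2B)$. Hence
$$x(N)\le CN^{-\gamma}. \tag{S.10}$$
The rest of the proof uses only (S.10). First, (S.2) gives $I(a_0;Y)\le q\,x(N)$.

Fix $d$ and $b$, and let $O$ be the outline. Let $O_n$ be the outline read from the search tree with $n$ cells, using rank divided by $n$ for the position of a cut. Either outline takes a default value if a required node is missing. The cuts in $[0,1]$ have no atoms, and the empirical distributions of keys and tokens converge uniformly. Therefore
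$$\lim_{n\to\infty}\limsup_{N\to\infty}\Pr(O\ne O_n)=0 .$$

For fixed $n$, form $Y'$ by filling each cell with an independent sample of $Q^{N_i}$. By Lemma 1(1), $Y'$ is independent of $O_n$. All $N_i\to\infty$ in probability. So Lemma 1(3), (S.2), (S.10) and Pinsker's inequality show that $(O_n,Y)$ and $(O_n,Y')$ have vanishing total variation distance.

The law of $(O,Y)$ is therefore asymptotically a product in total variation. Since $O$ ranges over a fixed finite set, $I(O;Y)\to0$. ∎

### D. Upper bounds in Theorem 3

Apply the binary form repeatedly to the blocks containing token $m$ or $m+1$, until both tokens are alone. Each cut is uniform in its block, whatever happened before. So the cuts have the law obtained by ordering the $N-1$ gaps at random and always cutting a block at its earliest gap.

The final cuts are then gap $m$ and the *records* on either side, meaning the gaps that precede all gaps strictly between themselves and gap $m$. In particular, the partitions to the left and right of gap $m$ are independent.

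On one side, consecutive records occur at distances $j$ and $j+k$ with probability $1/((j+k-1)(j+k))$. Summing over $j$ gives at most $1/k$. The outermost block has size $k$ with probability at most $1/k$, and the innermost block is a single token. Each side therefore has on average at most $3/k$ blocks of size $k$.

Given their words, the blocks are independent with laws of the form $P^k_w$. Replacing these laws by $Q^k$ makes the two sides independent. Mutual information is at most the divergence from any product law, so convexity and (S.2) give
$$I_m\le6q\sum_{k\le N}\frac{x(k)}k .$$
This is always $O(\log N)$, and it is bounded under (S.10). ∎

## S4. Word counts above the threshold

Assume the hypotheses of Theorem 2. Take $v\ne0$ with $Mv=\mu v$, so that $\pi(v)=0$ and $0<|\mu|<1$. By linear independence there is a complex function $f$ with $\sum_ye_a(y)f(y)=v(a)$ for all $a$. For a window $J$, put $S(J)=\sum_{i\in J}f(Y_i)$.

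In this section $\theta$ is the largest real part of a root of $\varphi(s)=\mu$, so $1/2<\theta<1$. The roots with real part $\theta$ are simple, because $\operatorname{Re}(\varphi'/\varphi)>0$ there.

### A. Moments

A chunk of size $n$ with keypoint $a$ has $\mathbb ES=v(a)\psi_n$, where $\psi_n=n\,\mathbb E\mu^{d}$ and $d$ is the depth of a uniformly chosen token. Let $W_k$ be the length of this token's level-$k$ interval. A child's fraction $r$ of its parent satisfies $K\,\mathbb Er^z=1/\varphi(z)$, so $\mathbb EW_k^{z-1}=\varphi(z)^{-k}$. For $n\ge2$ and $z\geq1$,
$$\psi_n=n(1-\mu)\sum_{k\ge1}\mu^k\,\mathbb E(1-W_k)^{n-1},\qquad\sum_{k\ge1}\mu^k\,\mathbb EW_k^{z-1}=\frac{\mu}{\varphi(z)-\mu}.$$
A finite measure on $[0,1]$ is determined by its moments. In the partial fraction expansion, a term $(z-s)^{-j-1}$ corresponds to the density $t^{-s}\log^j(1/t)/j!$. The beta integral then gives
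$$\psi_n=\sum_{\operatorname{Re}s=\theta}\kappa_sn^s+o(n^\theta),\qquad\kappa_s=\frac{\mu(1-\mu)\Gamma(1-s)}{\varphi'(s)}\ne0, \tag{S.11}$$
where the sum is over roots of $\varphi(s)=\mu$.

For $r$ in the simplex put $R_s(r)=\sum_jr_j^s$. At $r=(t,1-t,0,\dots,0)$ we have $R_s=1+t^s+O(t)$. Letting $t\to0$ shows that the constant $1$ and finitely many $R_s$, for distinct $s$ with a common real part in $(0,1)$, are linearly independent. They are continuous, so for uniform $r$ and any coefficients $z_s$,
$$\operatorname{Var}\sum_sz_sR_s(r)\ge c\sum_s|z_s|^2. \tag{S.12}$$
Together with (S.11), this gives $\operatorname{Var}\sum_j\psi_{n_j}\ge cn^{2\theta}$ for the split of a large chunk.

**Lemma 6.** *Let $J$ be a window of $L$ tokens in a chunk of size $n$ with keypoint $a$. Then:*

1. *$\mathbb E[|S(J)|^4\mid a]\le CL^{4\theta}$;*
2. *$\sum_a\pi(a)\operatorname{Var}(S(J)\mid a)\ge cL^{2\theta}$ for large $L$;*
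3. *$L^{-\theta}\,\mathbb E[S(J)\mid a]\to0$ as $n/L\to\infty$, uniformly in $J$.*

*Proof.* (1) First let $J$ be the whole chunk. Let $V_k\le n^{2\theta}$ be the sum of $n_u^{2\theta}$ over the level-$k$ chunks of size at least $2$. The number $\mathbb E\sum_j(n_j/n)^{2\theta}$ is below $1$ for each $n\ge2$, and tends to $1/\varphi(2\theta)<1$. So for some $\zeta<1$,
$$\mathbb EV_k\le\zeta^kn^{2\theta},\qquad\mathbb EV_k^2\le\zeta^kn^{4\theta}. \tag{S.13}$$
Splitting the level-$k$ chunks changes the conditional mean of $S$ by a sum of conditionally independent centered terms bounded by $Cn_u^\theta$. This sum has fourth moment at most $C\,\mathbb EV_k^2$. The emissions add $O(\sqrt n)$ in $L^4$ norm. Minkowski's inequality gives (1) for whole chunks, and Lemma 2(ii) extends it to windows.

(2) Condition on the maximal chunks $u\subset J$ and their keypoints $a_u$. Their sums are independent. For large $n_u$, the sum over $u$ has variance at least $c|v(a_u)|^2n_u^{2\theta}$, as one sees by conditioning on its split. When $a\sim\pi$, each $a_u$ has law $\pi$ given the tree.

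Finally, $L=\sum n_u\le(\max n_u)^{1-\theta}\sum n_u^\theta$. By Lemma 2(ii), $\max n_u\ge cL$ with probability at least $1/2$.

(3) Fix $k$. The rescaled cuts of the first $k$ levels have limits without atoms. So, with probability tending to $1$ uniformly, $J$ lies within one level-$k$ chunk. This event depends only on the tree. By (1) and $M^kv=\mu^kv$, it contributes at most $C|\mu|^kL^\theta$ to the mean. Its complement contributes $o(L^\theta)$ by Cauchy–Schwarz. Now let $k\to\infty$. ∎

Parts (1) and (2) remain true for windows of the text given the cuts of the root. Indeed, a window then falls into at most $K$ pieces, which are independent given the children's keypoints.

Divide a window $J$ of length $L$ into $b$ equal parts $J_1,\dots,J_b$, and put $X_{pp'}=L^{-2\theta}S(J_p)\overline{S(J_{p'})}$. By Lemma 6, $\sum_{p,p'}\mathbb EX_{pp'}\ge c$, while the terms with $|p-p'|\le1$ contribute at most $Cb^{1-2\theta}$. Fix $b$ large. Then there is $c_0>0$ such that every window of length $L\ge L_0$ has indices $p,p'$ with
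$$p'\ge p+2,\qquad|\mathbb EX_{pp'}|\ge c_0,\qquad\mathbb E|X_{pp'}|^2\le C. \tag{S.14}$$
This holds unconditionally, and also conditionally on any event determined by the cuts of the root.

### B. Proof of Theorem 2

Applying (S.1) to the sum over the whole text gives $I(a_0;Y)\ge c|\psi_N|^2N^{-2\theta}$. By (S.11), the right side does not tend to $0$. If $\mu>0$, the only root with real part $\theta$ is $\theta$ itself, and the right side has a positive limit.

Let $U_k=\lceil b^kn_1/N\rceil$. It specifies which window $J$ of length $L=N/b^k$ contains $n_1$. Consider $k$ with $k\ge k_0$ and $L\ge L_0$. On $[0,N/2]$, each value of $n_1$ has probability between $c/N$ and $C/N$. So $J\subset[N/8,N/2]$ with probability at least $c$.

Condition on $n_1\in J$ for such a window, and take $p,p'$ from (S.14). With conditional probability at least $c$, the cut falls in $J_{p+1}$. In that case $J_p$ lies inside the first child, whose size is at least $N/8$, and $J_{p'}$ lies outside it. The two sums are independent given the cuts and the children's keypoints. Lemma 6(1) and (3) then give
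$$\big|\mathbb E[X_{pp'}\mid n_1\in J_{p+1}]\big|\le c_0/2,$$
provided that $k_0$ is a large enough constant.

By (S.1), $I(U_{k+1};Y\mid U_k)\ge c$. Taking $k=k_0$ shows that the text is chunkable. Summing over $k$ by the chain rule gives $I(n_1;Y)\ge c\log N$. ∎

### C. Lower bound in Theorem 3

Let $B$ be a large integer. For each power $L$ of $B$ in $[L_0,N/2]$, tile the text by windows of length $L$, discarding any remainder. Choose $p,p'$ in each window by the unconditional form of (S.14).

Call $m$ *good at scale $L$* if it lies in the right half of $J_{p+1}$ in its window. At each scale, a fraction at least $c$ of positions is good. It therefore suffices to prove $I_m\ge cg$ when $m$ is good at $g$ scales $L_1>\dots>L_g$.

At scale $L_k$, the window $J_p$ lies in the past and $J_{p'}$ lies in the future $Y_{>m}$. By (S.14) and Cauchy–Schwarz, either the real or the imaginary part of $L_k^{-\theta}S(J_p)$ is a variable $X_k$ with
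$$\|\mathbb E[X_k\mid Y_{>m}]\|_2\ge c_1,\qquad\|X_k\|_4\le C,$$
where $c_1$ and $C$ do not depend on $B$. We claim that, for large $B$,
$$\|\mathbb E[X_k\mid X_{<k}]\|_2\le c_1/10. \tag{S.15}$$

For $k=1$ the mean is zero. For $k\geq2$, the earlier variables use only tokens at positions at most $m-D$, where $D=\lfloor BL_k/2b\rfloor$. Descend toward gap $m$ until $l<D$. By Lemma 2(i), we stop with $l\ge\sqrt{DL_k}$ except with probability $O(\sqrt{L_k/D})$.

The chunk reached then contains $J_p$ and none of those earlier tokens. Given its position and keypoint, its text is independent of everything outside it. By Lemma 6(3), the conditional mean of $X_k$ is uniformly small for large $B$. The exceptional event contributes little in $L^2$, by the fourth moment bound. This proves (S.15).

Clip $X_k$ to $\tilde X_k\in[-t,t]$, with the constant $t$ so large that $\|X_k-\tilde X_k\|_2\le c_1/10$. Given the text, draw independent signs $\xi_k$ with means $\tilde X_k/t$. A sign with mean $u$ has entropy between $\log2-u^2$ and $\log2-u^2/2$. Therefore
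$$I_m\ge I(\xi;Y_{>m})\ge\sum_k\big[H(\xi_k\mid X_{<k})-H(\xi_k\mid Y_{>m})\big]\ge g\,\frac{c_1^2}{t^2}\Big(\frac{0.9^2}2-0.2^2\Big).\qquad∎$$

## S5. Proof of Theorem 4

(a) Take $f$ and $v$ as in Section S4, let $d_i$ be the depth of token $i$, and put $G=\sum_i(K\mu)^{-d_i}f(Y_i)$. This is a function of $(Y,T)$, and
$$\mathbb E[G\mid a_0]=v(a_0)\,\mathbb E\sum_iK^{-d_i}.$$
The last expectation is the probability that a descent through uniformly chosen children ends at a token rather than at an empty chunk. From size $n\ge2$, the odds of stepping to size $1$ against size $0$ are $n/(n+K-2)\ge2/K$. So this probability is at least $2/(K+2)$.

If tokens $i$ and $j$ have their last common chunk at level $k$, then $|\mathbb E[f(Y_i)\overline{f(Y_j)}\mid T]|\le C|\mu|^{d_i+d_j-2k}$. There are at most $K^k$ chunks at level $k$, and $\sum K^{-d_i}\le K^{-k}$ within each. Hence
$$\mathbb E|G|^2\le C\sum_k(K|\mu|^2)^{-k}<\infty ,$$
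and (S.1) gives the claim.

(b) Here $\mathcal S$ consists of the two keypoints. We use the theorem of [8]: for binary symmetric broadcasting on the binary tree with $2\lambda^2\le1$, the laws of the level-$d$ states under the two root states have total variation distance tending to $0$ as $d\to\infty$.

For fixed $d$, the first $d$ levels of $T$ are complete with probability tending to $1$. The text then depends on the root only through the level-$d$ keypoints. So $x(N)\to0$ at $\lambda=2^{-1/2}$.

At this value $\Theta=\sqrt2-1<1/2$. Lemma 3 supplies an $n$ for Proposition 5, and we can choose $L$ with $x(j)<\delta$ on $[L,BL]$. The hypotheses of the proposition are now finitely many strict inequalities between continuous functions of $\lambda$. They persist for slightly larger $\lambda$. This gives (S.10), and opacity follows as in Section S3.C. ∎

## S6. Proof of Theorem 5

Theorem 2 covers $\lambda>\lambda_K$, so let $\lambda\le\lambda_K$. Choose a real $v$ with $\pi(v)=0$ and $\pi(v^2)=1$, take a corresponding real $f$, and put
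$$W=\sum_{i<N}f(Y_i)f(Y_{i+1}).$$
Let $\theta$ now be the largest real part of a root $s\ne1$ of $\varphi(s)=1$. Since $K\ge27$, we have $1/2<\theta<1$, and the roots with this real part are simple and nonreal.

*The mean.* For a chunk of size $k\ge2$ and keypoint $a$, let $t_k(a)$ be the expected contribution of the adjacent pairs that its split separates. There are at most $K-1$ such pairs, so $t_k$ is bounded. Summing over all intervals gives
$$\mathbb E[W\mid a_0=a]=t_N(a)+\sum_{k=2}^N\int_0^1\binom Nku^k(1-u)^{N-k}\,(\mathcal U(du)\,t_k)(a).$$
Here the matrix measure $\mathcal U$ counts nonroot intervals by length and keypoint. If $\Pi$ is the matrix with all rows equal to $\pi$, then for $z>1$,
$$\int u^z\,\mathcal U(du)=\sum_{j\ge1}\frac{M^j}{\varphi(z)^j}=\frac{\Pi}{\varphi(z)-1}+\frac{\lambda(\mathrm{Id}-\Pi)}{\varphi(z)-\lambda}.$$
The poles of the second term have real part at most $1/2$. We invert by partial fractions as before, and use
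$$\int_0^1\binom Nku^{k-s-1}(1-u)^{N-k}\,du=\frac{N!}{\Gamma(N+1-s)}\,\frac{\Gamma(k-s)}{k!}.$$
For a constant $h$ that does not depend on $a$, this gives
$$\mathbb E[W\mid a_0=a]=hN+\sum_{\operatorname{Re}s=\theta}\kappa_sN^s+o(N^\theta),\qquad\kappa_s=\frac1{\varphi'(s)}\sum_{k\ge2}\pi(t_k)\frac{\Gamma(k-s)}{k!}. \tag{S.16}$$

*The amplitude does not vanish.* A pair of tokens at tree distance $d$ contributes $\lambda^d$ to $\pi(t_k)$. So $\kappa_s$ is analytic in $|\lambda|<1$, and it suffices to show that its $\lambda^2$ coefficient is nonzero.

A pair at distance $2$ spans $j\in\{2,\dots,K\}$ consecutive children. The outer two hold one token each and the others are empty. Let $r,r'$ be the relative lengths of the outer two, and $\sigma$ the relative length of all $j$. The $\lambda^2$ coefficient of $\pi(t_k)$ is
$$\sum_{j=2}^K(K+1-j)\,k(k-1)\,\mathbb E\big[rr'(1-\sigma)^{k-2}\big].$$
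We use the identities
$$\sum_{k\ge2}\frac{\Gamma(k-s)}{(k-2)!}(1-\sigma)^{k-2}=\Gamma(2-s)\sigma^{s-2},\qquad\mathbb E[rr'\mid\sigma]=\frac{\sigma^2}{j(j+1)},\qquad\mathbb E\sigma^s=\frac{\Gamma(j+s)\Gamma(K)}{\Gamma(j)\Gamma(K+s)} .$$
They show that the $\lambda^2$ coefficient of $\kappa_s$ is a nonzero multiple of $\sum_{i=3}^{K+1}(K+2-i)u_i$, where $u_i=[z^i](1-z)^{1-s}$.

The same sum started at $i=0$ equals $[z^{K+1}](1-z)^{-1-s}=\varphi(s)(s+K)(s+K+1)/(K+1)$. Since $\varphi(s)=1$, our sum is
$$\frac{(s+K)(s+K+1)}{K+1}-(K+2)-(K+1)(s-1)-\frac{Ks(s-1)}2 .$$
This is a real quadratic in $s$ that vanishes at $1$, so it has no nonreal root. Hence $\kappa_s\neq0$ for all but finitely many $\lambda\in[0,\lambda_K]$. Fix such a $\lambda$.

*Detection.* Reveal the splits one chunk at a time, and then the emissions. By (S.16), splitting a chunk of size $n$ changes the conditional mean of $W$ by $O(n^\theta)$, because the linear terms cancel and only boundedly many pairs cross its boundaries or cuts. The root keypoint changes it by $O(N^\theta)$, and each emission by $O(1)$. Orthogonality of martingale increments and (S.13) give $\operatorname{Var}W\le CN^{2\theta}$.

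Applying (S.16) to the children of the root gives
$$\mathbb E[W\mid n_1,\dots,n_K]=hN+\sum_s\kappa_sN^sR_s(n_1/N,\dots,n_K/N)+o(N^\theta).$$
After division by $N^\theta$, the middle term is bounded and equicontinuous in the relative sizes. By (S.12), its variance is at least $c$ for large $N$. If $U$ denotes the cuts of the root rounded to a sufficiently fine fixed grid, it follows that
$$\mathbb E\,\big|\mathbb E[W\mid U]-\mathbb EW\big|\ge cN^\theta .$$
Inequality (S.1), applied to $W-\mathbb EW$, shows that the text is chunkable. ∎
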